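\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\pp}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calON}{\mathcal{O}(1/\sqrt{N})}
\newcommand{\DeltaN}{\Delta^{(N)}}
\newcommand{\piN}{\pi^{N}}
\newcommand{\pial}{\pi_{\text{align\&}\ell}}
\newcommand{\xinit}{\bx_{\text{init}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norme}[1]{\left\| #1 \right\|_1}

\newtheorem{defi}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
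\newtheorem{prop}{\textbf{Proposition}}

\title{\LARGE \bf
A Pathwise Approach to Align and Steer in Restless Bandits:
A Short Proof that Reachability Implies Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the align and steer policy for the average-reward restless
bandit with $N$ arms. A theorem of Yan states that, when an optimal
stationary state is reachable, the underlying control rule has a
continuous bias and the policy is asymptotically optimal. We derive both
conclusions from one elementary inequality, valid for every sequence of
population vectors. It comes from inspecting a coordinate at which the
unaligned mass vanishes. The proof needs no comparison policy, Stein's
method, tail bound or interchange of limits. It also gives an explicit
$\calON$ optimality gap under the same hypothesis, in place of the
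original $o(1)$.
\end{abstract}

\section{Introduction}

In a Restless Bandit (RB), a controller repeatedly selects a fixed
fraction of $N$ Markovian arms, all of which keep evolving
\cite{whittle}. Exact optimization is intractable in general
\cite{papadimitriou}, so one looks for policies whose loss per arm
vanishes as $N$ grows. Yan \cite{yan}, and independently Goldsztajn and
Avrachenkov \cite{goldsztajn}, found such a policy under very weak
assumptions: hold at optimal stationarity the largest part of the
population that is already distributed correctly, and steer the rest.
This paper gives a short proof of the main theorem of
\cite[Theorem~2]{yan}, with the same policy and the same hypothesis.

\textbf{Contributions:}
\begin{itemize}
\item We bound the unaligned mass by the alignment gained over the next
few steps, plus the perturbations during those steps
(Lemma~\ref{lem:key}).
\item We deduce the deterministic part of the theorem by setting the
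perturbations to zero, and the stochastic part by summing over time
(Theorem~\ref{thm:main}). All the lemmas involved are proved here.
\item The sum gives the rate $\calON$ under reachability alone. This rate
was left open in \cite{yan}.
\end{itemize}

\textbf{Notations:} We follow \cite{yan}. Vectors are rows, and
inequalities between them hold in each coordinate. The set $\Delta$
consists of the probability vectors on $\calS=\{1,\dots,S\}$, and
$\DeltaN:=\Delta\cap\frac1N\mathbb{Z}^S$. The norm of a pair is
$\norme{(\bx,\bu)}:=\norme{\bx}+\norme{\bu}$. We use freely that
multiplying a vector by a stochastic matrix does not increase
$\norme{\cdot}$.

\section{Problem Setup and Literature Review}

\subsection{Model Description}

There are $N$ identical arms. An arm in state $s\in\calS$ that receives
action $a\in\{0,1\}$ earns $r^a_s$ and jumps according to row $s$ of a
stochastic matrix $\pp^a$. Given the states and actions, the jumps are
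independent. Action $1$ goes to exactly $\alpha N$ arms per step, where
$0<\alpha<1$ and $\alpha N$ is an integer.

Let $X_s(t)$ be the fraction of arms in state $s$ at time $t$, and
$U_s(t)$ the fraction that are in state $s$ and receive action $1$.
Then $\bX(t)\in\DeltaN$ and $\bU(t)\in\calU(\bX(t))$, where
\[
\calU(\bx):=\{\bu \mid \bzero\le\bu\le\bx,\ \norme{\bu}=\alpha\}.
\]
The mean of the next state and the reward per arm are the linear maps
\begin{align*}
\phi(\bx,\bu)&:=(\bx-\bu)\pp^0+\bu\pp^1,\\
R(\bx,\bu)&:=(\bx-\bu)(\br^0)^\top+\bu(\br^1)^\top .
\end{align*}
With $\rmax:=\max_{s,a}|r^a_s|$, all real vectors $\bx,\bu$ satisfy
\begin{equation}\label{eq:reward}
|R(\bx,\bu)|\le 2\rmax\norme{(\bx,\bu)}.
\end{equation}
The value of a stationary policy $\piN$ is
\[
V_{\piN}(\bX(0)):=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}
\E\,R(\bX(t),\bU(t)).
\]
The limit exists because $\bX(t)$ is a finite Markov chain.

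\subsection{The Deterministic Control Problem}

\subsubsection{Control Rules and Induced Policies}

A \emph{control rule} is a map $\pi$ on $\Delta$ with
$\pi(\bx)\in\calU(\bx)$. Its trajectory from $\bx^\pi(0)=\bx$ is given by
$\bu^\pi(t)=\pi(\bx^\pi(t))$ and
$\bx^\pi(t+1)=\phi(\bx^\pi(t),\bu^\pi(t))$.

\begin{defi}(Induced Policy \cite{yan})\label{def:induced}
A stationary, possibly randomized, policy $\piN$ is \emph{induced} by
$\pi$ if in each state $\bX\in\DeltaN$ it chooses
$\bU\in\calU(\bX)\cap\frac1N\mathbb{Z}^S$ with
$\norme{\bU-\pi(\bX)}\le S/N$.
\end{defi}

One obtains such a policy by rounding the entries of $N\pi(\bX)$ up or
down while keeping their sum. The only probabilistic estimate we need is
a standard variance bound, cf.\ \cite[Lemma~1]{gast-lp}.

\begin{lem}(One-Step Error)\label{lem:noise}
Under a policy induced by a control rule $\pi$, for every $t\ge0$,
\begin{align*}
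&\E\norme{\bX(t+1)-\phi\big(\bX(t),\pi(\bX(t))\big)}\\
&\qquad\le\eta_N:=\sqrt{S/N}+2S/N .
\end{align*}
\end{lem}

\begin{proof}
Condition on $(\bX(t),\bU(t))$ and let $\by:=\phi(\bX(t),\bU(t))$. The
count $NX_s(t+1)$ is a sum of independent Bernoulli variables, so its
variance is at most its mean $Ny_s$. By Cauchy--Schwarz, the conditional
mean of $\norme{\bX(t+1)-\by}$ is at most
$\sum_s\sqrt{y_s/N}\le\sqrt{S/N}$. Replacing $\bU(t)$ by $\pi(\bX(t))$
moves $\by$ by at most $2S/N$.
\end{proof}

\subsubsection{Stationary Points and Asymptotic Optimality}

For $\xinit\in\Delta$, let $V^*_e(\xinit)$ be the value of the refined
static problem of \cite{yan}:
\begin{equation}\label{eq:static}
\begin{aligned}
\max\quad & R(\bx,\bu)\\
\text{s.t.}\quad & \bx=\phi(\bx,\bu),\quad \bu\in\calU(\bx),\\
& \bx+\textstyle\sum_{a=0}^{1}(\bh^a-\bh^a\pp^a)=\xinit,\\
& \bx,\bh^0,\bh^1\ge\bzero .
\end{aligned}
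\end{equation}
The pair $(\bx^*,\bu^*)$ of a maximizer is an \emph{optimal stationary
point}. Summing coordinates in the constraint on $\xinit$ shows that
$\bx^*\in\Delta$. Problem~\eqref{eq:static} is a relaxation of the bandit
problem started at $\xinit$ \cite{hordijk,yan}, which motivates the
following definition.

\begin{defi}(Asymptotic Optimality \cite{yan})
The policies $\piN$ are \emph{asymptotically optimal} if
$V_{\piN}(\xinit)\to V^*_e(\xinit)$ as $N\to\infty$, along those $N$ for
which $\alpha N$ is an integer and $\xinit\in\DeltaN$.
\end{defi}

\subsection{Comparison with Related Works}

The proof in \cite{yan} has two stages. It first compares align and steer
with a history-dependent rule that postpones alignment, in order to
obtain a continuous bias. It then passes to $N$ arms by Stein's method
and an exponential tail bound. We use neither stage.
Section~\ref{subsec:discussion} shows that the comparison in the first
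stage can in fact fail.

The closest other work is \cite{goldsztajn}. It treats weakly coupled
Markov decision processes and a class of policies containing align and
steer. Its proof combines global attractivity, a mean-field limit and an
interchange of limits, and gives no rate. Both \cite{yan} and
\cite{goldsztajn} observe that the aligned mass never decreases without
noise, and that it grows once the steered mass covers the support of
$\bx^*$. Our contribution is a linear lower bound on this growth that
holds under arbitrary perturbations. With it, the $N$-armed system needs
no limit theorem of its own.

The rate $\calON$ is known for other policies under other hypotheses.
Hong et al.\ \cite{hong-unichain} use Lyapunov functions indexed by
subsets of arms, assuming that an optimal single-armed policy induces an
aperiodic unichain. Their requirement that the selected subset hardly
shrinks is a precedent for the first step of Lemma~\ref{lem:key}. Gast
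and Narasimha \cite{gast-mpc} analyze Model Predictive Control (MPC) by
dissipativity under a coupling condition, up to a planning error
$\varepsilon$. The recent account in \cite{hong-2026} lists the
guarantees of \cite{yan,goldsztajn} as $o(1)$, and we know of no earlier
rate under reachability alone. The table compares the arguments.

\begin{table}[ht]
\centering
\begin{tabular}{|p{2.1cm}|p{3.2cm}|p{1.9cm}|}
\hline
Policy & Tools & Rate\\ \hline
Focus set \cite{hong-unichain} & Subset Lyapunov functions & $\calON$\\ \hline
MPC \cite{gast-mpc} & Lipschitz bias, dissipativity & $\varepsilon+\calON$\\ \hline
Align and steer \cite{yan} & Comparison rule, Stein's method, tail bound & $o(1)$\\ \hline
Fluid controls \cite{goldsztajn} & Attractivity, mean-field limit, interchange of limits & $o(1)$\\ \hline
Align and steer [this work] & One pathwise inequality, variance bound & $\calON$\\ \hline
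\end{tabular}
\end{table}

\textbf{Roadmap:} Lemma~\ref{lem:positive} turns reachability into
positivity of certain columns of a matrix power. Lemma~\ref{lem:key}
turns this into the pathwise inequality, from which
Theorem~\ref{thm:main} follows. The proof is complete at the end of
Section~\ref{subsec:main} and uses nothing that comes later.

\section{Reachability and Asymptotic Optimality}

From now on, $\xinit$ and an optimal stationary point $(\bx^*,\bu^*)$ for
it are fixed. Put
\[
\calS^+:=\{s\mid x^*_s>0\},\qquad \mu:=\min_{s\in\calS^+}x^*_s .
\]

\subsection{Effective Rules and the Align and Steer Rule}

\begin{defi}(Effective Control Rule \cite{yan})
A control rule $\pi$ is \emph{effective} if its bias
\begin{equation}\label{eq:bias}
G^\pi(\bx):=\sum_{t=0}^\infty
\big[(\bx^\pi(t),\bu^\pi(t))-(\bx^*,\bu^*)\big]
\end{equation}
converges for every starting point $\bx=\bx^\pi(0)\in\Delta$ and is
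continuous on $\Delta$.\footnote{As in the theorems and proofs of
\cite{yan}, the target $(\bx^*,\bu^*)$ stays fixed while $\bx$ varies.}
\end{defi}

The \emph{alignment coefficient} and the \emph{remainder} of
$\bx\in\Delta$ are the continuous functions
\[
\delta(\bx):=\min_{s\in\calS^+}\frac{x_s}{x^*_s},\qquad
\bv(\bx):=\bx-\delta(\bx)\bx^* .
\]
Thus $\delta(\bx)$ is the largest $\delta$ with $\bx\ge\delta\bx^*$. The
remainder is nonnegative, has mass $1-\delta(\bx)$, and \emph{vanishes at
some state of $\calS^+$}, namely one attaining the minimum.

Align and steer with the linear steering rule $\pi_\ell(\bx)=\alpha\bx$
is the continuous control rule
\[
\pial(\bx):=\delta(\bx)\bu^*+\alpha\bv(\bx).
\]
Let $\pp:=(1-\alpha)\pp^0+\alpha\pp^1$. Since $\phi$ is linear and
$\phi(\bx^*,\bu^*)=\bx^*$,
\begin{equation}\label{eq:dynamics}
\phi(\bx,\pial(\bx))=\delta(\bx)\bx^*+\bv(\bx)\pp .
\end{equation}
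Moreover, $(\bx,\pial(\bx))-(\bx^*,\bu^*)$ equals
$(\bv(\bx),\alpha\bv(\bx))-(1-\delta(\bx))(\bx^*,\bu^*)$, so
\begin{equation}\label{eq:distance}
\norme{(\bx,\pial(\bx))-(\bx^*,\bu^*)}\le4(1-\delta(\bx)).
\end{equation}

\subsection{Reachability and a Pathwise Inequality}

\begin{defi}(Reachability \cite{yan})\label{def:reach}
The state $\bx^*$ is \emph{reachable} if there are a control rule $\pi$,
an integer $T_0\ge1$ and a number $\theta>0$ such that
$\delta(\bx^\pi(T_0))\ge\theta$ from every starting point in $\Delta$.
\end{defi}

The rule in this definition need not be linear or even continuous.
However, $\pp$ allows every transition that either action allows, as
remarked in \cite{yan}. The next lemma quantifies this remark. Set
\[
c:=\min\{\alpha,1-\alpha\},\qquad p:=c^{T_0}\theta\mu\in(0,1).
\]

\begin{lem}(Positive Columns)\label{lem:positive}
If $\bx^*$ is reachable, then $(\bv\pp^{T_0})_s\ge p\norme{\bv}$ for all
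$\bv\ge\bzero$ and all $s\in\calS^+$.
\end{lem}

\begin{proof}
Whenever $\bzero\le\bu\le\bx$, we have
$\bx\pp\ge c\,\bx(\pp^0+\pp^1)\ge c\,\phi(\bx,\bu)$. Iterating along the
trajectory in Definition~\ref{def:reach} gives
$\bx\pp^{T_0}\ge c^{T_0}\bx^\pi(T_0)\ge c^{T_0}\theta\bx^*$ for every
$\bx\in\Delta$. The claim follows by scaling.
\end{proof}

Here is the idea of the main step. If the remainder were left alone for
$T_0$ steps, it would put a fraction at least $p$ of its mass on every
state of $\calS^+$. Yet the actual remainder is zero at one of these
states. The missing mass must have been aligned in the meantime, or
removed by noise.

\begin{lem}(Pathwise Inequality)\label{lem:key}
Suppose that $\bx^*$ is reachable. For \emph{any} sequence
$\bx(0),\bx(1),\dots$ in $\Delta$, write $\delta_t:=\delta(\bx(t))$ and
\[
\be_t:=\bx(t+1)-\phi\big(\bx(t),\pial(\bx(t))\big).
\]
Then, for all $t\ge0$,
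\begin{equation}\label{eq:key}
p(1-\delta_t)\le\delta_{t+T_0}-\delta_t
+\frac3\mu\sum_{j=t}^{t+T_0-1}\norme{\be_j}.
\end{equation}
\end{lem}

\begin{proof}
By shifting the sequence, we may take $t=0$. Let $\bv_j:=\bv(\bx(j))$ and
$d_j:=\delta_{j+1}-\delta_j$. By Equation~\eqref{eq:dynamics},
\begin{equation}\label{eq:step}
\bx(j+1)=\delta_j\bx^*+\bv_j\pp+\be_j .
\end{equation}
As $\bv_j\pp\ge\bzero$, this gives $d_j\ge-\norme{\be_j}/\mu$, and hence
$|d_j|\le d_j+2\norme{\be_j}/\mu$. So $\bw_j:=d_j\bx^*-\be_j$ satisfies
\begin{equation}\label{eq:w}
\norme{\bw_j}\le d_j+3\norme{\be_j}/\mu .
\end{equation}
Equation~\eqref{eq:step} also reads $\bv_j\pp=\bv_{j+1}+\bw_j$. Iterating,
\begin{equation}\label{eq:unroll}
\bv_0\pp^{T_0}=\bv_{T_0}+\sum_{j=0}^{T_0-1}\bw_j\pp^{T_0-1-j}.
\end{equation}
Evaluate this at a state of $\calS^+$ where $\bv_{T_0}$ vanishes. The
left side is at least $p(1-\delta_0)$ by Lemma~\ref{lem:positive}. The
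right side is at most $\sum_{j<T_0}\norme{\bw_j}$. Now apply
Equation~\eqref{eq:w}; the $d_j$ sum to $\delta_{T_0}-\delta_0$.
\end{proof}

\subsection{Reachability Implies Asymptotic Optimality, with a Rate}
\label{subsec:main}

The following is \cite[Theorem~2]{yan}, strengthened by the
bound~\eqref{eq:rate}.

\begin{thm}(Effectiveness and Optimality Gap)\label{thm:main}
Let $(\bx^*,\bu^*)$ be an optimal stationary point for $\xinit$, with
$\bx^*$ reachable. Then:
\begin{itemize}
\item[(i)] The control rule $\pial$ is effective.
\item[(ii)] For every policy $\piN$ induced by $\pial$ and every
$\bX(0)\in\DeltaN$,
\begin{equation}\label{eq:rate}
|V_{\piN}(\bX(0))-V^*_e(\xinit)|\le\frac{25\,\rmax T_0}{p\mu}\,\eta_N,
\end{equation}
where $\eta_N=\sqrt{S/N}+2S/N$. In particular, $\piN$ is asymptotically
optimal.
\end{itemize}
\end{thm}

\begin{proof}
(i) Along a trajectory of $\pial$, every $\be_t$ is zero.
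Equation~\eqref{eq:key} then says that
$1-\delta_{t+T_0}\le(1-p)(1-\delta_t)$. By Equation~\eqref{eq:distance},
term $t$ of the series~\eqref{eq:bias} has norm at most
$4(1-p)^{\lfloor t/T_0\rfloor}$. Each term is continuous in the starting
point, so the series converges uniformly to a continuous function.

(ii) Apply Equation~\eqref{eq:key} to the random sequence $\bX(t)$ and
sum over $0\le t<T$. The differences $\delta_{t+T_0}-\delta_t$ telescope
to at most $T_0$, and $\E\norme{\be_j}\le\eta_N$ by
Lemma~\ref{lem:noise}. Therefore
\begin{equation}\label{eq:average}
\frac1T\sum_{t=0}^{T-1}\E[1-\delta_t]
\le\frac{T_0}{pT}+\frac{3T_0}{p\mu}\,\eta_N .
\end{equation}
Since $V^*_e(\xinit)=R(\bx^*,\bu^*)$, Equations~\eqref{eq:reward}
and~\eqref{eq:distance} and Definition~\ref{def:induced} give
\begin{align*}
&|R(\bX(t),\bU(t))-V^*_e(\xinit)|\\
&\qquad\le\rmax\big(8(1-\delta_t)+2S/N\big).
\end{align*}
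Take expectations, average over $t<T$, insert
Equation~\eqref{eq:average} and let $T\to\infty$. As
$2S/N\le\eta_N\le T_0\eta_N/(p\mu)$, we obtain Equation~\eqref{eq:rate}.
\end{proof}

The summation in (ii) is the usual way of using a multi-step drift
inequality, and Lemma~\ref{lem:positive} is a minorization of Doeblin
type; see \cite{meyn} for both notions.

\subsection{Discussion of the Original Comparison and of the Rate}
\label{subsec:discussion}

Step Two of the proof of \cite[Theorem~2]{yan} asserts that a rule which
realigns only every $T_0$ steps never has a larger alignment coefficient
than $\pial$. This is not true in general. Take $\alpha=1/2$,
$\br^0=\br^1=\xinit=(1,0)$ and
\[
\pp^0=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\qquad
\pp^1=\begin{pmatrix}1/2&1/2\\1/3&2/3\end{pmatrix}.
\]
Stationarity forces $x_1=2u_2/3\le1/3$. The optimal stationary point is
thus $\bx^*=(1/3,2/3)$, $\bu^*=(0,1/2)$, with $\bh^0=(4/3,0)$ and
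$\bh^1=\bzero$. All entries of $\pp$ are positive, so $T_0=2$ is
admissible. Both rules move from $\xinit$ to $(1/2,1/2)$. The postponing
rule then applies $\pp$ again and lands on $\bx^*$, where $\delta=1$.
The rule $\pial$ moves instead to $(3/8,5/8)$, where $\delta=15/16$.
Theorem~\ref{thm:main} shows that the statement in \cite{yan} is
unaffected.

The order of Equation~\eqref{eq:rate} cannot be improved, because of a
familiar effect in degenerate models \cite{gast-lp}. Take $S=2$,
$\alpha=1/2$, all transition probabilities equal to $1/2$,
$\br^0=\bzero$ and $\br^1=(1,0)$. Then $\bx^*=(1/2,1/2)$ is reachable and
$V^*_e=1/2$. At each time $t\ge1$, any policy earns at most
$\min\{B/N,1/2\}$, where $B$ is binomial with parameters $N$ and $1/2$.
Its value is therefore below $V^*_e$ by at least $\frac12\E|B/N-1/2|$,
which has order $1/\sqrt N$.

\section{Extension and Conclusion}

\subsection{On Other Steering Rules}

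Let $\pi'$ be any control rule, such as the MPC rule used in the
experiments of \cite{yan}. Fix $0<\lambda\le1$ and steer with
$\lambda\pi_\ell+(1-\lambda)\pi'$. Writing $\bv=\bv(\bx)$, the resulting
rule is
\[
\pi(\bx):=\delta(\bx)\bu^*+\lambda\alpha\bv+(1-\lambda)\bu',
\]
where $\bu':=\norme{\bv}\pi'(\bv/\norme{\bv})$, or $\bu':=\bzero$ if
$\bv=\bzero$. Then Theorem~\ref{thm:main}(ii) holds for $\pi$, with
$\lambda^{T_0}p$ in place of $p$.

Indeed, $\bzero\le\bu'\le\bv$, so Equation~\eqref{eq:distance} holds for
$\pi$ and $\phi(\bv,\bu')\ge\bzero$. After replacing $\pp$ by
$\lambda\pp$, Equations~\eqref{eq:dynamics} and~\eqref{eq:step} hold with
``$\ge$'', and Equation~\eqref{eq:unroll} with ``$\le$''. These are the
directions used in Lemma~\ref{lem:key}, and the proof of (ii) does not
use continuity of the rule.

\subsection{Conclusion}

The remainder always has an empty coordinate, which linear steering tends
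to fill. This yields an inequality that controls the deterministic and
the $N$-armed systems at once. It leaves two questions untouched.

\subsubsection{Regularity of the Bias}
Lipschitz continuity of $G^\pi$ was proposed in \cite{yan} as a route to
the rate $\calON$. We have obtained the rate without deciding whether
$G^{\pial}$ is Lipschitz.

\subsubsection{Steering by MPC Alone}
Our bound deteriorates as $\lambda\to0$, so it gives no guarantee for
pure MPC steering.

\begin{thebibliography}{99}

\bibitem{gast-lp}
N.~Gast, B.~Gaujal, and C.~Yan.
Linear program-based policies for restless bandits: Necessary and
sufficient conditions for (exponentially fast) asymptotic optimality.
\emph{Mathematics of Operations Research}, 2023.

\bibitem{gast-mpc}
N.~Gast and D.~Narasimha.
Model predictive control is almost optimal for restless bandits.
In \emph{Conference on Learning Theory}, 2025. arXiv:2410.06307.

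\bibitem{goldsztajn}
D.~Goldsztajn and K.~Avrachenkov.
Asymptotically optimal policies for weakly coupled Markov decision
processes. arXiv:2406.04751, 2024, revised 2026. Accepted in
\emph{Journal of Applied Probability}.

\bibitem{hong-unichain}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang.
Unichain and aperiodicity are sufficient for asymptotic optimality of
average-reward restless bandits.
\emph{Mathematics of Operations Research}, doi:10.1287/moor.2024.0678.
arXiv:2402.05689.

\bibitem{hong-2026}
Y.~Hong, X.~Zhang, Q.~Xie, Y.~Chen, and W.~Wang.
Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled
MDPs. arXiv:2609.38132, 2026.

\bibitem{hordijk}
A.~Hordijk and L.~C.~M. Kallenberg.
Constrained undiscounted stochastic dynamic programming.
\emph{Mathematics of Operations Research}, 9(2):276--289, 1984.

\bibitem{meyn}
S.~P. Meyn and R.~L. Tweedie.
\emph{Markov Chains and Stochastic Stability}.
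Cambridge University Press, second edition, 2009.

\bibitem{papadimitriou}
C.~H. Papadimitriou and J.~N. Tsitsiklis.
The complexity of optimal queuing network control.
\emph{Mathematics of Operations Research}, 24(2):293--305, 1999.

\bibitem{whittle}
P.~Whittle.
Restless bandits: Activity allocation in a changing world.
\emph{Journal of Applied Probability}, 25A:287--298, 1988.

\bibitem{yan}
C.~Yan.
An optimal-control approach to infinite-horizon restless bandits:
Achieving asymptotic optimality with minimal assumptions.
arXiv:2403.11913, 2024.

\end{thebibliography}

\section{Proof of the Transfer Result for Effective Rules}

In \cite{yan}, asymptotic optimality is deduced from effectiveness
through a general statement, \cite[Theorem~1]{yan}. We have not used it.
For completeness we prove it here, keeping the idea of \cite{yan} but
replacing the steady state by a time average and the tail bound by
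Lemma~\ref{lem:noise}.

\begin{prop}(Effectiveness Suffices \cite{yan})
Policies induced by an effective control rule $\pi$ are asymptotically
optimal.
\end{prop}

\begin{proof}
Let $\Phi(\bx):=\phi(\bx,\pi(\bx))$. Shifting the series~\eqref{eq:bias}
gives $(\bx,\pi(\bx))-(\bx^*,\bu^*)=G^\pi(\bx)-G^\pi(\Phi(\bx))$. Summed
over $\bx=\bX(0),\dots,\bX(T-1)$, the right side equals
\begin{align*}
&G^\pi(\bX(0))-G^\pi(\bX(T))\\
&\quad+\sum_{t=0}^{T-1}\big[G^\pi(\bX(t+1))-G^\pi(\Phi(\bX(t)))\big].
\end{align*}
Fix $\varepsilon>0$. As $G^\pi$ is bounded and uniformly continuous,
there is a $K$ with
$\norme{G^\pi(\bx)-G^\pi(\by)}\le\varepsilon+K\norme{\bx-\by}$ on
$\Delta$. Take expectations, divide by $T$ and let $T\to\infty$.
Lemma~\ref{lem:noise}, Definition~\ref{def:induced} and
Equation~\eqref{eq:reward} give
\[
|V_{\piN}(\bX(0))-V^*_e(\xinit)|\le2\rmax(\varepsilon+K\eta_N+S/N).
\]
Let $N\to\infty$, and then $\varepsilon\to0$.
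\end{proof}

\end{document}
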